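# Worst-Case Accuracy and Budget Limits for Crowdsensed Fingerprints With Bounded Location Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsensed fingerprint comes with a claimed location that cannot be verified. We determine what localization quality such data can buy in the plane, in the worst case over report sequences and classes of $m$ candidate localizers. Each claim is within $\delta$ of the truth, and some candidate is within $\rho$ of the truth on all but a fraction $\eta$ of $T$ reports. The buyer wants error at most $r<\rho+2\delta$ on all but an expected fraction $\varphi$, where $\varphi$ is small and $m\ge\varphi^{-2}$. Three radii $R_1<R_2<R_3$ govern the answer, and we give $R_1$ and $R_3$ in closed form. Below $R_1$, no budget suffices. On the three open intervals above it, the target needs $\eta=O(\varphi^\beta)$ and $T=\Omega(\varphi^{-\beta}\ln m)$, with $\beta=2$, $3/2$ and $1$ in turn. When these conditions hold with suitable constants, the minimum budget is $\Theta(\varphi^{-\beta}\ln m)$ if prices ignore the claim and $\Theta(\varphi^{-1}\ln m)$ if they may depend on it. Constants depend only on $\rho,\delta,r$.**

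***Index Terms*—Data pricing, imprecise labels, indoor localization, Jung's theorem.**

## I. Introduction

Fingerprinting systems learn to infer location from received signal strength (RSS). Crowdsensing makes their training data affordable, but a worker knows its own location only through dead reckoning. The buyer therefore pays for fingerprints whose labels are wrong by an unobservable amount.

Tian *et al.* [1] ask how to assess such fingerprints without ground truth, how to price them online, and what budget reaches a given quality. They bound the location error by $\delta$. Their consistency argument, however, averages over the true RSS distribution at the claimed location, and their regret concerns a loss computed from the reports. Neither controls the distance to the true location when claims are systematically displaced.

There is an easy guarantee for that distance. A localizer accurate to $\rho$ is within $\rho+\delta$ of the claims. A learner that fits the claims equally well is within $\rho+2\delta$ of the truth, so the location error is paid twice. This paper determines how much of the second $\delta$ can be removed, and at what price. It makes three contributions.

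First, we identify the geometric obstruction, a configuration of discs that we call a ladder. It yields three radii $R_1<R_2<R_3$. With $L=\rho+\delta$,

$$R_1=\frac{L+\sqrt{L^2+4\rho\delta/3}}{2},\qquad R_3=L+\frac{\rho\delta L}{L^2+\rho\delta+L\sqrt{8\rho\delta}}. \tag{1}$$

All three are smaller than both $1.1L$ and $\rho+2\delta$.

Second, we design a posted-price mechanism with a hard budget and prove matching lower bounds for all mechanisms. The table gives the orders for a small failure rate $\varphi$, in the worst case over sequences and classes of $m\ge\varphi^{-2}$ candidates. The budgets apply when the conditions on $\eta$ and $T$ are met. The three critical radii themselves are excluded.

| Target radius | Tolerable $\eta$ | Arrivals $T$, and budget with claim-blind prices | Budget with quality-aware prices |
|---|---|---|---|
| $r<R_1$ | none | infeasible | infeasible |
| $R_1<r<R_2$ | $\varphi^2$ | $\varphi^{-2}\ln m$ | $\varphi^{-1}\ln m$ |
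| $R_2<r<R_3$ | $\varphi^{3/2}$ | $\varphi^{-3/2}\ln m$ | $\varphi^{-1}\ln m$ |
| $R_3<r<\rho+2\delta$ | $\varphi$ | $\varphi^{-1}\ln m$ | $\varphi^{-1}\ln m$ |

Third, we show that these exponents begin an infinite hierarchy. When discs are replaced by arbitrary subsets of a finite space, a ladder height $2\le\kappa<\infty$ gives the exponent $\kappa/(\kappa-1)$, and every such height occurs.

Section II reviews earlier work and Section III gives the model. Sections IV and V develop the geometry and the mechanism. Section VI proves the main result, Theorem 3. Section VII evaluates the radii, and Section VIII concludes.

## II. Related Work

*Fingerprinting With Location Errors:* The reliability of fingerprinting is analyzed in [3]. Recent radio map estimators handle quasi-static positioning errors [4] or Gaussian drift [5]. Here the errors have no structure beyond the bound $\delta$.

*Purchasing Data:* Our protocol follows Abernethy *et al.* [2], on which [1] builds. They obtain regret $O(T/\sqrt B)$ with budget $B$ when a purchase reveals the true loss. Survey mechanisms [6], [7] likewise buy correct data, and [8] designs auctions for statistical information of unknown quality. In our problem even a purchase need not reveal whether the estimate was correct.

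*Learning From Imprecise Labels:* Classical partial-label guarantees assume small ambiguity [9], which can fail for bounded displacements. Pukdee *et al.* [10] remove that assumption for interval targets and prove upper bounds containing an irreducible term. Under set-valued feedback [11], the loss is observable.

The closest online model is Kosoy's [12]. It has set-valued hypotheses, exact labels and unobserved mistakes. For a fixed class in the realizable case, its mistake bound is bounded, about $\sqrt T$, or linear. Our labels are also imprecise, and our bounds are uniform over large classes.

Tracking possible unobserved mistakes separately for each hypothesis is an idea from [12] and the literature on apple tasting [13]. We combine it with multiplicative weights [14] and random label queries [15]. That an improper learner can beat a triangle-inequality bound is known in density estimation [16].

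*Enclosing Discs:* We use Helly's theorem, the centerpoint theorem, and the variance arguments behind the theorems of Jung and Kirszbraun [17]. Akopyan [18] generalizes Jung's theorem to several sets. Moran and Nesterova [19] characterize the location of one point from approximate distances by a Jung-type radius. To our knowledge, the radii (1) and the ladder hierarchy are new.

## III. System Model

*Localization Model:* Fix $\rho,\delta>0$ and put $L=\rho+\delta$. The buyer has a class $\mathcal H$ of $m$ localizers, each mapping fingerprints to $\mathbb R^2$. For example, each may perform maximum likelihood matching against one candidate radio map. No propagation model is assumed.

Worker $t=1,\dots,T$ has a fingerprint $P_t$, a true location $x_t$, a claimed location $w_t$ and a private cost $c_t\in[0,1]$. The sequence is fixed in advance. It is *$\eta$-admissible* if $|w_t-x_t|\le\delta$ for every $t$, and some $h^*\in\mathcal H$ satisfies $|h^*(P_t)-x_t|\le\rho$ in all but at most $\eta T$ rounds.

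*Pricing Model:* In round $t$, the mechanism sees $P_t$, outputs an estimate $\hat x_t$, and posts a nonnegative price function $\pi_t$. If $\pi_t(w_t)\ge c_t$, it pays that price and learns $w_t$ and $c_t$. Otherwise it learns only that there was no sale. It may randomize, never sees $x_t$, and must never spend more than $B$ in total.

A general mechanism is called *quality-aware*. It is *blind* if each $\pi_t$ is constant in the claim. A blind price may still depend on $P_t$ and the history.

Round $t$ fails if $|\hat x_t-x_t|>r$. The target $(r,\varphi)$ is *feasible* for $(m,T,\eta,B)$ if every class of $m$ localizers has a mechanism whose expected fraction of failed rounds is at most $\varphi$ on every $\eta$-admissible sequence.

*Set Model:* Most of our arguments use only intersections. A *set system* consists of three nonempty families of subsets of one space: estimate sets $Y$, claim sets $W$ and output sets. A localizer returns an estimate set, and the mechanism returns an output set. Either fails when its set misses $x_t$. The claim $W_t$ always contains $x_t$. Admissibility and feasibility are defined as before. In the plane, the three families are the closed discs of radii $\rho$, $\delta$ and $r$.

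## IV. Geometric Limits on Fingerprint Quality

### A. Ladders

A *$k$-ladder* is a family of triples $(x_i,Y_i,W_i)$ with levels $\ell_i\in\{1,\dots,k\}$ such that

$$x_i\in Y_i\cap W_i,\qquad Y_i\cap W_j\neq\emptyset\quad\text{whenever }\ell_i\le\ell_j .$$

Each triple is a possible state of affairs, and a claim can refute only estimates on higher levels. The ladder is *covered* if one output set contains every $x_i$. The *height* $\kappa$ of a set system is the least $k$ for which some $k$-ladder is uncovered, or $\infty$ if there is none.

In the plane, write $y_i,w_i$ for the centers of $Y_i,W_i$. The conditions become

$$|x_i-y_i|\le\rho,\qquad |x_i-w_i|\le\delta,\qquad |y_i-w_j|\le L\quad(\ell_i\le\ell_j). \tag{2}$$

Let $R_k$ be the supremum, over $k$-ladders, of the radius of the smallest disc enclosing the $x_i$.

By (2), the $x_i$ are pairwise within $2L$. By Helly's theorem, a planar set fits in a closed disc of a given radius if every three of its points do. Hence three triples suffice, $R_k=R_3$ for $k\ge3$, and each supremum is attained by compactness.

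### B. The Critical Radii

**Theorem 1:** The radii $R_1$ and $R_3$ are given by (1), and

$$L<R_1<R_2<R_3<\min\{L+\rho,\ L+\delta,\ 1.1L\}.$$

*Proof:* Consider a ladder of three triples with enclosing radius $R>L$ and $\ell_1\le\ell_2\le\ell_3$. No two $x_i$ span a diameter. After a translation, $x_i=Re_i$ for unit vectors with $\sum\lambda_ie_i=0$, where $\lambda_i>0$ and $\sum\lambda_i=1$. Put $u=R-\rho$ and $v=R-\delta$. Then

$$e_i\cdot y_i\ge u,\qquad e_i\cdot w_i\ge v, \tag{3}$$

with equality only at $y_i=ue_i$ and $w_i=ve_i$, respectively.

*1) The value of $R_1$.* The function $Q=\sum_{i\ne j}\lambda_i\lambda_j|y_i-w_j|^2$ is convex. At the configuration $y_i=ue_i$, $w_i=ve_i$, its gradient in $y_i$ is $2\lambda_i((1-\lambda_i)u+\lambda_iv)e_i$. Its gradient in $w_i$ is likewise a positive multiple of $e_i$. So this configuration minimizes $Q$ subject to (3).

With $\Lambda=\sum\lambda_i^2\ge1/3$, a 1-ladder therefore satisfies

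$$u^2+v^2-\Lambda(u-v)^2\le Q\le(1-\Lambda)L^2 .$$

Substitute $(u-v)^2=L^2-4\rho\delta$ and $u^2+v^2=2R(R-L)+L^2-2\rho\delta$. This gives

$$R(R-L)\le(1-2\Lambda)\rho\delta\le\rho\delta/3 .$$

Conversely, let $R(R-L)=\rho\delta/3$, space the $e_i$ at $120^\circ$, and take $y_i=ue_i$, $w_i=ve_i$. For $i\ne j$ we get $|y_i-w_j|^2=u^2+uv+v^2=L^2$, so this is a 1-ladder. The formula for $R_1$ follows.

*2) The extremal 3-ladder.* Put $(z_1,z_2,z_3)=(y_1,x_2,w_3)$ and $(o_1,o_2,o_3)=(\rho,0,\delta)$. By (2), $|x_i-z_i|\le o_i$ and

$$|z_1-z_3|\le L,\qquad |z_1-z_2|\le L+\delta,\qquad |z_2-z_3|\le L+\rho. \tag{4}$$

Conversely, any such points extend to a 3-ladder. Choose $w_2$ on the segment $[x_2,z_1]$ and $y_2$ on $[x_2,z_3]$, and set $w_1=x_1$, $y_3=x_3$.

For $z_i=(R-o_i)e_i$, equality in (4) means that the angles $\psi_{ij}$ between the $e_i$ satisfy

$$\sin^2\frac{\psi_{13}}2=\frac{\rho\delta}{uv},\qquad \sin^2\frac{\psi_{12}}2=\frac{\delta L}{uR},\qquad \sin^2\frac{\psi_{23}}2=\frac{\rho L}{vR}. \tag{5}$$

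These angles equal $\pi$ at $R=L$ and decrease strictly to $0$ as $R$ grows. They sum to $2\pi$ at a unique $\bar R>L$. This gives a 3-ladder with enclosing radius $\bar R$. Call its triangle $z^*$.

For an arbitrary ladder as above, put $s_i=R-o_i$. Choose probabilities $\gamma_i\propto\lambda_i/s_i$, so that $\sum\gamma_is_ie_i=0$. Let $\bar z=\sum\gamma_iz_i$ and

$$V(z)=\sum_{i<j}\gamma_i\gamma_j|z_i-z_j|^2=\sum_i\gamma_i|z_i-\bar z|^2 .$$

Using (3) and then (4),

$$\sum\gamma_is_i^2\le\sum\gamma_i\big(2s_ie_i\cdot(z_i-\bar z)-s_i^2\big)\le V(z)\le V(z^*)\le\sum\gamma_i(\bar R-o_i)^2 .$$

Thus $R\le\bar R$, and $R_3=\bar R$. If $R=R_3$, then $z_i=s_ie_i$ and all of (4) are equalities.

*3) The formula for $R_3$.* The half-angles in (5) are the angles of a triangle. By Heron's formula, their squared sines $a,b,c$ satisfy $2a(b+c)-a^2-(b-c)^2=4abc$. Put $g=\rho\delta$ and $\xi=R_3-L$. Multiplying by $(uvR_3)^2$ gives

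$$2gL(\xi+L)(L\xi+2g)-g^2(\xi+L)^2-L^2(L^2-4g)\xi^2=4g^2L^2 .$$

This rearranges to $((L^2+g)\xi-gL)^2=8gL^2\xi^2$, so

$$gL=\xi\,(L^2+g\pm L\sqrt{8g}).$$

Every $x_i$ is within $L+\delta$ of $y_1$ and within $L+\rho$ of $w_3$. Hence $\xi\le\min\{\rho,\delta\}$. By symmetry assume $\delta\le\rho$. With the minus sign, the bracket is less than $L^2+\delta L-2\delta L=\rho L$, which would force $\xi>\delta$. So the plus sign holds, proving (1).

It follows that $\xi<g/L<\min\{\rho,\delta\}$. Also, $\xi/L$ increases with $g/L^2\le1/4$, which gives $\xi<0.094L$.

*4) $R_1<R_2$.* Take the extremal 1-ladder and move triples 2 and 3 to level 2. The remaining cross constraints concern $(y_1,w_2)$, $(y_1,w_3)$, $(y_2,w_3)$ and $(y_3,w_2)$. By non-collinearity,

$$|x_2-w_3|,\ |x_3-w_2|<L+\rho,\qquad |x_2-y_1|,\ |x_3-y_1|<L+\delta .$$

The last two inequalities let us move $w_2,w_3$ slightly, keeping $|w_j-x_j|\le\delta$, so that $|w_j-y_1|<L$. The first two survive a small move, so valid $y_2,y_3$ can be chosen again.

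Now translate triple 1 by $\epsilon e_1$ for a small $\epsilon>0$. The variance of the uniform distribution on the $x_i$ becomes $R_1^2+2R_1\epsilon/3+2\epsilon^2/9$. The squared enclosing radius is at least this variance, so $R_2>R_1$.

*5) $R_2<R_3$.* Suppose a 2-ladder of three triples has radius $R_3$. Exchanging $(y,\rho)$ with $(w,\delta)$ and reversing the levels if needed, assume $\ell_1=\ell_2$. Then $|y_2-x_1|\le L+\delta$.

By the equality case of step 2, $y_2$ lies on $[x_2,w_3]$ at distance $\rho$ from $x_2$. The point $ue_2$ is also at distance $\rho$ from $x_2$, and $|ue_2-x_1|=|ue_1-x_2|=L+\delta$.

The points $x_1$ and $w_3=ve_3$ lie in the enclosing disc, strictly on opposite sides of the line through $0$ and $x_2$. So the angle at $x_2$ from $x_1$ to $y_2$ is the sum of two positive acute angles, one of which is the angle from $x_1$ to $ue_2$. The law of cosines gives $|y_2-x_1|>L+\delta$, a contradiction. ∎

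## V. Design of the Online Pricing Mechanism

Throughout this section, each claim set meets at most $N\ge1$ estimate sets, and every $k$-ladder is covered. We allow $k=\infty$, meaning that this holds for every finite number of levels. Fix $\theta\in(0,1)$ and set

$$A=\theta^{-1/k},\qquad n=\ln(m/\theta),\qquad q=\frac{n}{\theta T},\qquad q'=4NAq,$$

with $A=1$ when $k=\infty$.

### A. Quality of a Claim

The mechanism keeps a weight for each localizer. Given the current fingerprint, let $p(Y)$ be the fraction of the total weight on localizers returning $Y$. The *quality* of a claim is the fraction it refutes:

$$a(W)=\sum_{Y:\,Y\cap W=\emptyset}p(Y).$$

Put $s(W)=\theta$ if $a(W)\le\theta$, and $s(W)=A\,a(W)$ otherwise. An intersecting pair $(Y,W)$ is *credible* if $p(Y)>s(W)$, and *neglected* otherwise. For any $W$, the neglected estimates have total mass at most $Ns(W)$.

**Lemma 1:** One output set contains $Y\cap W$ for every credible pair $(Y,W)$.

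*Proof:* We show that all triples $(x,Y,W)$ with $(Y,W)$ credible and $x\in Y\cap W$ form a $k$-ladder. Each has $p(Y)>\theta$. For finite $k$, assign the level $\ell\in\{1,\dots,k\}$ with $A^{-\ell}<p(Y)\le A^{1-\ell}$. For $k=\infty$, rank the finitely many values of $p(Y)$ in decreasing order.

If $Y_i\cap W_j=\emptyset$, then $a(W_j)\ge p(Y_i)>\theta$. Hence $p(Y_j)>A\,a(W_j)\ge A\,p(Y_i)$, and so $\ell_j<\ell_i$. ∎

### B. The Pricing Scheme

**Algorithm 1: Ladder Pricing.** Start with all weights equal to 1. In each round:

1. Compute $p$ from $P_t$ and output the set given by Lemma 1.
2. Draw $U$ uniformly from $[0,1)$.
3. *Audit.* If $U<q$, post price 1 for every claim. Double the weight of each $h$ for which $(h(P_t),W_t)$ is neglected.
4. *Refutation.* If $q\le U<q+q'$, post price 1 for claims with $a(W)>\theta$ and price 0 for the rest. If such a claim is bought, halve the weight of each localizer it refutes.
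5. If $U\ge q+q'$, post price 0.

Sales at price 0 are ignored. Once less than one unit of budget remains, all prices are 0 and updates stop. The blind version posts price 1 for every claim in step 4, but still updates only when $a(W_t)>\theta$.

**Theorem 2:** Under the assumptions of this section, let $T\ge5NAn/\theta$ and $\eta\le\theta/A$. If $B\ge67Nn/\theta$, Algorithm 1 has expected failure rate at most $11N\theta$ on every $\eta$-admissible sequence. The blind version has the same guarantee if $B\ge15NAn/\theta$.

*Proof:* The condition on $T$ gives $q+q'\le1$. We first analyze the run without the budget cap.

Let $\Phi_t$ be the total weight and $J_t$ the number of refutation updates after round $t$. Put $Z_t=\Phi_te^{\theta J_t/8}$ and write $a=a(W_t)$. An audit multiplies $Z$ by at most $1+Ns(W_t)$. A refutation update has $a>\theta$, so it multiplies $Z$ by

$$(1-a/2)e^{\theta/8}\le(1-a/2)(1+a/4)\le1-a/4 .$$

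The conditional expected factor is therefore at most $1+qN\theta$ when $a\le\theta$. When $a>\theta$, it is at most $1+qNAa-q'a/4=1$. Thus

$$\mathbb E Z_T\le me^{qN\theta T}\le e^{(N+1)n}. \tag{6}$$

Suppose $h^*$ is doubled $K^+$ times and halved $K^-$ times. Then

$$Z_T\ge2^{K^+-K^-}e^{\theta J_T/8}. \tag{7}$$

A claim can refute $h^*$ only in a round where $h^*$ fails. Since $q'\eta T\le4Nn$, we have $\mathbb EK^-\le4Nn$ and $\mathbb E2^{K^-}\le e^{4Nn}$.

*Failures.* Let $F$ count the rounds in which $(h^*(P_t),W_t)$ is neglected. This event is determined before $U$ is drawn, so $\mathbb EK^+=q\,\mathbb EF$. Jensen's inequality with (6) and (7) gives

$$q\,\mathbb EF\le\frac{(N+1)n}{\ln2}+4Nn\le7Nn .$$

Hence $\mathbb EF\le7N\theta T$. If $h^*$ succeeds and its pair is not neglected, then the pair is credible and the output contains $x_t$. The expected failure rate is thus at most $\eta+7N\theta\le8N\theta$.

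*Payments.* By Markov's inequality, outside an event of probability $2e^{-n}$ we have $Z_T\le e^{(N+2)n}$ and $2^{K^-}\le e^{(4N+1)n}$. Then (7) gives $J_T\le64Nn/\theta$.

A binomial variable with mean $\lambda\ge n$ exceeds $3\lambda$ with probability at most $e^\lambda2^{-3\lambda}\le e^{-n}$. This bounds the number of audits by $3n/\theta$. In the blind version, it bounds all paid purchases by $3(q+q')T\le15NAn/\theta$.

In either version, the cap changes the outputs with probability at most $3e^{-n}\le3\theta$. Adding this to $8N\theta$ finishes the proof. ∎

## VI. Optimal Pricing Under Budget Constraints

### A. A Converse for All Mechanisms

Take finitely many estimate sets $Y_i$ ($i\in I$) and claim sets $W_j$, with positive probability vectors $(p_i)$ and $(\nu_j)$. Write $i\sim j$ if $Y_i\cap W_j\ne\emptyset$. Choose $x_{ij}\in W_j$, lying also in $Y_i$ when $i\sim j$. Suppose $\sum_{j:\,i\sim j}\nu_j\ge\alpha>0$ for every $i$. Define

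$$\varepsilon=\sum_{i\not\sim j}p_i\nu_j,\qquad f=\inf_O\sum_{i\sim j,\ x_{ij}\notin O}p_i\nu_j,\qquad \zeta=\min_j\sum_{i:\,i\sim j}p_i\nu_j,$$

where $O$ ranges over output sets. Informally, $\varepsilon$ is the rate at which claims give evidence, and $f$ is the failure rate without evidence.

**Lemma 2:** Suppose $m\ge\max\{e^9,1/\varphi\}$, $\sum_i1/p_i\le\sqrt m/64$ and $f>64\varphi$. If failure rate $\varphi$ is feasible, then $\varepsilon>0$. Moreover, with $T_0=\lfloor\alpha\ln m/(8\varepsilon)\rfloor$,

$$T>T_0,\qquad \eta<8\varepsilon/\alpha,\qquad B\ge\zeta T_0/32 .$$

If it is feasible with blind prices, then also $B\ge T_0/8$.

*Proof:* A fingerprint is a vector $P\in I^m$, and localizer $h$ returns $Y_{P_h}$. All costs are 1, so there are at most $B$ sales. Choose $h^*$ uniformly.

Given $h^*$, generate independent *draws* as follows. The coordinates of $P$ are independent with law $p$. With $i=P_{h^*}$, pick $j$, and let the claim be $W_j$ and the truth $x_{ij}$. We use two rules for picking $j$:

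- Under the *consistent rule*, $j$ has law $\nu$ conditioned on $i\sim j$, so $h^*$ never fails.
- Under the *independent rule*, $j$ has law $\nu$.

Let $\mathcal F_b$ be generated by the mechanism's random seed, the first $b$ fingerprints and the first $b-1$ claim indices. Call draw $b$ *good* if $\Pr(P_{h^*}=i\mid\mathcal F_b)\ge p_i/4$ for every $i$, where $P$ is its fingerprint. On a good draw, every $\mathcal F_b$-measurable output fails with conditional probability at least $f/4$. Every claim index has conditional probability at least $\zeta/4$.

*1) Good draws are common.* We show that draw $b$ is good with probability at least $1/4$. This holds for $b\le T_0$ under the consistent rule, and for all $b$ under the independent rule.

Put $\varepsilon_i=\sum_{j:\,i\not\sim j}\nu_j$. The relative entropy of a consistent draw with respect to an independent one is

$$-\sum_ip_i\ln(1-\varepsilon_i)\le\varepsilon/\alpha .$$

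The law of $(P,j)$ under the independent rule does not involve $h^*$. In both cases, therefore, the mutual information between $h^*$ and the earlier pairs $(P,j)$ is at most $(\ln m)/8$.

Let $\omega$ be the posterior of $h^*$ given those pairs. Call $h$ light if $\omega_h\le m^{-1/2}$, and let $S$ be the total light mass. Since $y\ln y\ge-1/e$,

$$\sum_h\omega_h\ln(m\omega_h)\ge\tfrac12(1-S)\ln m-1/e .$$

Taking expectations gives $\mathbb E(1-S)\le\frac14+\frac{2}{e\ln m}\le\frac13$. Hence $\Pr(S\ge1/2)\ge1/3$.

The new fingerprint is independent of $h^*$ and the past. Given $\omega$ with $S\ge1/2$, the sum $\sum_{h\text{ light}}\omega_h\mathbf 1\{P_h=i\}$ has mean at least $p_i/2$ and variance at most $p_i/\sqrt m$. By Chebyshev's inequality, it is below $p_i/4$ with probability at most $16/(p_i\sqrt m)$. These probabilities sum to at most $1/4$. So the draw is good with probability at least $\frac13\cdot\frac34=\frac14$.

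*2) Arrivals.* If $\varepsilon=0$, the two rules coincide. In that case, or if $T\le T_0$, use one consistent draw per round. The expected failure rate is at least $f/16>\varphi$, a contradiction.

*3) Tolerable $\eta$.* Suppose $\eta\ge8\varepsilon/\alpha$. Since $T>T_0$, we have $\eta T\ge\ln m$. Use one independent draw per round. The number of failures of $h^*$ is binomial with mean $\varepsilon T$. It exceeds $\eta T$ with probability at most

$$e^{3\varepsilon T}4^{-\eta T}\le e^{-\eta T}\le1/m\le\varphi .$$

Feasibility then bounds the expected failure rate by $2\varphi$. Step 1 makes it at least $f/16>4\varphi$, a contradiction.

*4) Budget.* Assume $T_0\ge1$, since otherwise there is nothing to prove. Split the rounds into $T_0$ consecutive blocks, each of length at least $T/(2T_0)$. Repeat consistent draw $b$ throughout block $b$.

Say the mechanism *probes* a block if, during it, some $W_j$ is priced at 1 or more. No sale occurs in a block before its first such price. Hence probing block $b$ is an $\mathcal F_b$-measurable event, and the first probing price function is $\mathcal F_b$-measurable. So are all outputs in an unprobed block.

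The expected number of good blocks is at least $T_0/4$. If the expected number of good unprobed blocks were at least $T_0/8$, the failure rate would be at least $f/64>\varphi$. So the expected number of good probed blocks exceeds $T_0/8$. Each produces a sale with conditional probability at least $\zeta/4$, and with probability 1 if prices are blind. Both budget bounds follow. ∎

**Lemma 3:** Suppose a set system has finite height $\kappa$ and an uncovered $\kappa$-ladder with $M<\infty$ triples. Let $\varphi$ be sufficiently small and $m\ge\varphi^{-2}$. If $\kappa=1$, failure rate $\varphi$ is infeasible. If $\kappa\ge2$, put $\beta=\kappa/(\kappa-1)$. Then feasibility requires $\eta=O(\varphi^\beta)$ and $T=\Omega(\varphi^{-\beta}\ln m)$, and blind feasibility requires $B=\Omega(\varphi^{-\beta}\ln m)$. All constants depend only on $M$.

*Proof:* Every level is occupied, by minimality of $\kappa$. For $z\in(0,1]$, take

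$$p_i\propto z^{\ell_i-1},\qquad \nu_j\propto z^{\kappa-\ell_j},\qquad x_{ii}=x_i .$$

Both normalizing sums lie in $[1,M]$. A claim on level $\kappa$ meets every $Y_i$, so we may take $\alpha=1/M$. Every output misses some $x_i$, so $f\ge z^{\kappa-1}/M^2$. If $i\not\sim j$, then $\ell_i>\ell_j$, so $\varepsilon\le M^2z^\kappa$.

If $\kappa=1$, then $\varepsilon=0$ and $\sum1/p_i=M^2$. Lemma 2 excludes feasibility for small $\varphi$.

If $\kappa\ge2$, choose $z^{\kappa-1}=65M^2\varphi$. Then $f\ge65\varphi$, $\sum1/p_i\le1/(65\varphi)\le\sqrt m/64$ and $\varepsilon=O(\varphi^\beta)$. Apply Lemma 2. ∎

### B. Least Budget for a Prescribed Quality

Let $\beta=2$ for $R_1<r<R_2$, $\beta=3/2$ for $R_2<r<R_3$, and $\beta=1$ for $R_3<r<\rho+2\delta$.

**Theorem 3 (Main Result):** In the plane, fix $\rho,\delta>0$ and $r\in(0,\rho+2\delta)\setminus\{R_1,R_2,R_3\}$. There is a constant $C=C(\rho,\delta,r)$ such that the following hold for $0<\varphi\le1/C$ and $m\ge\varphi^{-2}$.

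1. If $r<R_1$, then $(r,\varphi)$ is infeasible for all $T$, $\eta$ and $B$.
2. Let $r>R_1$, $\eta\le\varphi^\beta/C$ and $T\ge C\varphi^{-\beta}\ln m$. Then $(r,\varphi)$ is feasible if $B\ge C\varphi^{-1}\ln m$. It is feasible with blind prices if $B\ge C\varphi^{-\beta}\ln m$.
3. Let $r>R_1$. Feasibility requires $\eta\le C\varphi^\beta$, $T\ge\varphi^{-\beta}(\ln m)/C$ and $B\ge\varphi^{-1}(\ln m)/C$. Blind feasibility also requires $B\ge\varphi^{-\beta}(\ln m)/C$.

*Proof:* For part 2, take $k=1,2,\infty$ on the three intervals, with $R_\infty=R_3$. Then $\beta=1+1/k$. Choose $\tau>0$ with $(1+\tau/\rho)R_k\le r$.

Round each $h(P)$ to the grid $\tau\mathbb Z^2$, and use the disc of radius $\rho+\tau$ around the rounded point as its estimate set. Admissibility is preserved. Each claim meets at most $N=(2L/\tau+3)^2$ estimate sets.

A $k$-ladder of this system satisfies (2) with both $\rho$ and $\delta$ multiplied by $1+\tau/\rho$. By scaling, a disc of radius $r$ covers it. Apply Theorem 2 with $\theta=\varphi/(11N)$, noting that $A/\theta=\theta^{-\beta}$ and $n=O(\ln m)$.

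For the converses, the disc system has height 1 when $r<R_1$, height 2 when $R_1<r<R_2$, and height 3 when $R_2<r<R_3$. Three triples witness the height in each case. Lemma 3 gives part 1. For $r<R_3$ it also gives the bounds on $\eta$, $T$ and the blind budget in part 3.

The remaining bounds come from one configuration on a line, valid for every $r<\rho+2\delta$. Take estimates centered at $0,2\delta,-2\delta$ with probabilities $1-2z,z,z$. Take claims centered at $\pm L$ with probability $1/2$ each. The only disjoint pairs are $(2\delta,-L)$ and $(-2\delta,L)$. Thus $\varepsilon=z$, $\alpha=1/2$ and $\zeta\ge1/4$.

For the pairs $(2\delta,L)$ and $(-2\delta,-L)$, place the truth at $\rho+2\delta$ and $-(\rho+2\delta)$, respectively. No output disc contains both points, so $f\ge z/2$. Choose $z=130\varphi$. For small $\varphi$,

$$\sum1/p_i\le2+\frac1{65\varphi}\le\frac{\sqrt m}{64}.$$

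Lemma 2 gives $\eta=O(\varphi)$ and $T,B=\Omega(\varphi^{-1}\ln m)$ for all mechanisms. ∎

### C. Least Failure Rate for a Fixed Budget

Solving the conditions of Theorem 3 for $\varphi$ answers the other budget question of [1] in our model. For $r$ in the three open intervals, the minimax failure rate has order

$$\Big(\eta+\frac{\ln m}{T}\Big)^{1/\beta}+\begin{cases}(\ln m)/B&\text{with quality-aware prices,}\\ \big((\ln m)/B\big)^{1/\beta}&\text{with blind prices.}\end{cases}$$

This holds whenever the expression lies between $C'm^{-1/2}$ and $1/C'$, for a suitable $C'(\rho,\delta,r)$.

The endpoint $\rho+2\delta$ is a threshold as well. Selecting among the candidates cannot pass below it, and from it onward the factor $1/\varphi$ disappears from the budget.

**Proposition 1:** In the plane:

1. Let $r<\rho+2\delta$, let $\varphi$ be sufficiently small, and let $m\ge\varphi^{-2}$. The target is infeasible for mechanisms that in each round output $h(P_t)$ for some $h\in\mathcal H$.
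2. Let $r\ge\rho+2\delta$, $\theta\in(0,1)$ and $n=\ln(m/\theta)$. If $\eta\le\theta$, $T\ge n/\theta$ and $B\ge17n$, then $(r,11\theta)$ is feasible.

*Proof:* For part 1, the triples $(x,y,w)=\pm(L,\delta,\rho)$ on a line form a 1-ladder. Neither disc of radius $r$ centered at $\pm\delta$ covers it. Apply Lemma 3 to the system with these two estimates, two claims and two outputs.

For part 2, output a centerpoint of the weighted estimates. This is a point such that every closed half-plane containing it carries at least a third of the weight [17]. A failure implies $|\hat x_t-w_t|>L$. The half-plane through $\hat x_t$ facing away from $w_t$ is then entirely refuted, so $a(W_t)\ge1/3$.

With probability $q=n/(\theta T)$, offer 1 for claims with $a(W)\ge1/3$, and halve the refuted weights after such a purchase. Each of the $J$ purchases multiplies the total weight by at most $5/6$. Hence $J\ln(6/5)\le n+K^-\ln2$, where $K^-$ counts the halvings of $h^*$.

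Since $\mathbb EK^-\le n$, the expected number of failures without a cap is at most $\mathbb EJ/q\le10\theta T$. Since $\mathbb E2^{K^-}\le e^n$, we have $K^-\le3n$, and so $J\le17n$, except with probability $e^{-n}\le\theta$. Capping the budget adds at most $\theta$ to the failure rate. ∎

### D. Other Label Spaces

**Theorem 4:** Fix a set system on a finite space, with height $\kappa$. Let $\varphi$ be sufficiently small and $m\ge\varphi^{-2}$.

1. If $\kappa=1$, failure rate $\varphi$ is infeasible.
2. If $2\le\kappa<\infty$, put $\beta=\kappa/(\kappa-1)$. The conditions $\eta=O(\varphi^\beta)$ and $T,B=\Omega(\varphi^{-\beta}\ln m)$ are necessary and sufficient for blind feasibility, up to constants depending on the system.
3. If $\kappa=\infty$, the same conditions with $\beta=1$ are sufficient.

Every finite height $\kappa\ge2$ occurs.

*Proof:* Necessity is Lemma 3. Sufficiency is Theorem 2 with $k=\kappa-1$.

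For the last statement, take the space $\{(i,j):1\le i\le j\le\kappa\}$. Estimates are rows, claims are columns, and outputs are complements of single diagonal points. An uncovered ladder contains every point $(i,i)$, necessarily with row $i$ and column $i$. Row $i$ misses column $j$ exactly when $i>j$. So the diagonal needs $\kappa$ distinct levels, and $\ell_i=i$ works. ∎

## VII. Numerical Illustration

The table evaluates (1), in meters. These are computed values, and we ran no field experiment.

| $\rho$ | $\delta$ | Accuracy limit $R_1$ | Linear-rate threshold $R_3$ | Triangle bound $\rho+2\delta$ |
|---|---|---|---|---|
| 1 | 1 | 2.155 | 2.188 | 3 |
| 1 | 3 | 4.236 | 4.311 | 7 |
| 1 | 10 | 11.295 | 11.480 | 21 |
| 10 | 1 | 11.295 | 11.480 | 12 |

When $\delta\ge\rho$, most of the second $\delta$ can be removed at the linear rate, and the two slower regimes are narrow. As $\delta/\rho\to0$, we have $(R_1-\rho)/\delta\to4/3$ and $(R_3-\rho)/\delta\to2$. Almost all of the possible improvement then lies in the slower regimes, where quality-aware prices save a factor of order $\varphi^{-1/2}$ or $\varphi^{-1}$.

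## VIII. Conclusion

For fingerprints with bounded, unverifiable location errors in the plane, we found the exact worst-case accuracy threshold $R_1$. At every noncritical radius between $R_1$ and $\rho+2\delta$, we found the order of the minimum budget for small $\varphi$ and $m\ge\varphi^{-2}$, with and without quality-aware prices.

We do not determine the rates at the critical radii, and our constants grow as $r$ decreases to one of them. The radius $R_2$ is specified by the three-triple optimization (2), without a closed form. Algorithm 1 stores one weight per candidate, so it is not efficient for exponentially large classes. Finally, the lower bounds are worst-case, and a particular propagation model may allow cheaper learning.
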